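\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Torus}{\mathbb T^2}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\KL}{\operatorname{KL}}
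\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Newton Transport from Forward Coins for Regular Bayesian Inverse Problems and the Price of Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior sampling when $J$ forward observables, measured with Gaussian noise of level $\sigma$, are available only as Bernoulli coins. The prior is uniform on a box of finite or infinite dimension. The forward map is unknown, but satisfies known summable bounds on its first two derivatives on a slightly larger box. We construct a sampler that is exact for every such map and every datum. At regular data, meaning that the derivative has full rank on the exact-fit set and a density condition holds, its expected number of coin flips is at most $(C+o(1))J^2\sigma^{-2}$ as $\sigma\downarrow0$, with $C$ absolute. Likelihood-coin thinning of the prior costs order $\sigma^{-J-2}$ on the same problems when $J>2$. For maps in the interior of the class and regular data $y$ bounded away from $0$ and $1$, every sampler that is exact on the class needs order $J^2\sigma^{-2}$ flips. If the total variation error need only vanish, locally uniformly in the map, the optimal cost is instead asymptotic to $\sigma^{-2}\sum_jy_j(1-y_j)$. Exactness therefore costs a factor of order $J$. For an elliptic problem whose reaction coefficient is expanded in a complete basis, almost every datum is regular.
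\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, accurate data concentrate the posterior near the parameters that reproduce the observations \citep{Stuart2010}. Sampling is then difficult even when the forward map can be evaluated. It is harder when the map is an expectation that can only be simulated, because the simulation error enters the likelihood nonlinearly. Bernoulli factories remove this error by turning coins of unknown bias into exact decisions \citep{KeaneOBrien1994,NacuPeres2005,Huber2016}.

\citet{DengYang2026} use this idea to draw exact independent posterior samples from coins whose biases are the forward observables. They also construct such coins for an elliptic equation with a function-valued coefficient. Their sampler thins the prior, and its cost per draw depends on the local predictive dimension $d_{\rm pred}$. The cost has order $\sigma^{-4}$ for $d_{\rm pred}=1$, order $\sigma^{-4}\log(1/\sigma)$ for $d_{\rm pred}=2$, and order $\sigma^{-d_{\rm pred}-2}$ beyond that \citep[Corollary~3.12]{DengYang2026}. A better likelihood coin cannot remove the growing exponent, since thinning uses at least order $\sigma^{-d_{\rm pred}}$ candidates per draw. By comparison, a Monte Carlo estimate of the forward map at one well-fitting parameter, with standard deviation $\sigma$ in each component, takes about $D_y\sigma^{-2}$ flips, where $D_y=\sum_jy_j(1-y_j)$.

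We show that for smooth maps and regular data, an exact posterior draw has the same noise exponent as that single estimate. The class of maps and the regularity condition are given in Definition~\ref{def:class} and Assumption~\ref{ass:regular}; they imply $d_{\rm pred}=J$. For a map in the interior of the class, the least expected work of an exact sampler satisfies
\begin{equation}\label{eq:intro}
 \frac2\pi\Bigl(\sum_{j=1}^J\sqrt{y_j(1-y_j)}\Bigr)^2-o(1)
 \ \le\ \sigma^2\,\E W\ \le\ CJ^2+o(1),
 \qquad\sigma\downarrow0 .
\end{equation}
The constant $C$ does not depend on the map, its conditioning, or the dimension of the unknown. The posterior may be multimodal, and it may concentrate on an infinite-dimensional manifold. Under the same hypotheses, the optimal limit of $\sigma^2\E W$ for samplers with locally uniformly vanishing total variation error is exactly $D_y$. For data bounded away from $0$ and $1$, both sides of \eqref{eq:intro} have order $J^2$, while $D_y$ has order $J$.

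The sampler moves its candidates toward the data. A randomized Newton step turns an exact draw at noise level $40s$ into an exact draw at level $s$, with a survival probability that does not deteriorate with $J$. Two devices make this possible. The first is a factory that converts a coin of bias $\beta$ into an exact $\cN(\beta,s^2)$ variable with $O(s^{-2})$ flips, so that the law of the Newton step is known. The second deals with the Jacobians, which come from a noisy pilot run and may be wrong. We multiply the target by a Gaussian penalty in the unknown pilot errors. The penalty keeps every acceptance probability admissible, and it cancels on normalization because all candidates share it.

Several ingredients have precedents. The Newton move has the form of the regression adjustment of \citet{BeaumontEtAl2002}, and it is related to randomize-then-optimize proposals \citep{BardsleyEtAl2020}. Accepting a noisy simulation with the density of an error model is due to \citet{Wilkinson2013}, and compensating Gaussian noise in an exponent to \citet{CeperleyDewing1999}. An unknown factor common to all candidates appears in the exponential Bernoulli race of \citet{DughmiEtAl2017}. Information inequalities give lower bounds for scalar factories in \citet{Mendo2019}.

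Noise-robust methods such as those of \citet{SchillingsEtAl2020} and \citet{AuEtAl2023} evaluate the forward map and its derivatives, and they return weighted samples or Markov chains. With stochastic queries, \citet{ChenEtAl2026} and \citet{OuWang2026} obtain approximate samples under log-concavity or functional inequalities. \citet{VenceNogueira2026} shows that exact and approximate sampling have the same query order for Lipschitz tilts of a Gaussian with noiseless evaluations. In our model they do not.

\paragraph{Contributions and computational scope.}
As in \citet{DengYang2026}, work means the number of forward coins. Real arithmetic and sampling from known laws are not charged. The lower-order terms include a global search whose size can be exponential in $J$ and in the number of resolved coordinates. The results are therefore small-noise complexity statements, and we report no numerical experiments. The lower bounds concern samplers that see the model only through its coins. For rank-deficient maps we prove an upper bound but do not claim that it is optimal.

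Section~\ref{sec:model} fixes the model, and Section~\ref{sec:coins} builds the factories. Section~\ref{sec:transport} constructs the sampler and bounds its work. Section~\ref{sec:price} proves the lower bound and treats approximate sampling. Section~\ref{sec:pde} verifies the hypotheses for the elliptic problem, and Section~\ref{sec:conclusion} lists what remains open.

\section{Bernoulli access and regular data}
\label{sec:model}

This section separates two kinds of hypotheses. The smoothness bounds are known to the sampler and are needed for correctness. Regularity of the datum is not known to it and affects only the work.

\subsection{The sampling problem}

Let $d\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon_0\le1$. Put $\X=[-1,1]^d$ and $\X^+=[-1-\varepsilon_0,1+\varepsilon_0]^d$, both compact in the product topology. The prior $\mu_0$ is the uniform product measure on $\X$. Fix weights $\omega_k>0$ with $\Omega:=\sum_k\omega_k<\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

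\begin{definition}[Forward class]\label{def:class}
The class $\cP$ consists of the continuous maps $p:\X^+\to[0,1]^J$ that have continuous partial derivatives satisfying
\begin{equation}\label{eq:class}
 |\partial_kp|\le\omega_k,\qquad |\partial_k\partial_lp|\le\omega_k\omega_l .
\end{equation}
A map is \emph{interior} if, for some $\epsilon>0$, it takes values in $[\epsilon,1-\epsilon]^J$ and satisfies \eqref{eq:class} with both bounds multiplied by $1-\epsilon$.
\end{definition}

For $y\in[0,1]^J$ and $\sigma>0$, the likelihood, evidence and posterior are
\[
 L(q)=e^{-|p(q)-y|^2/(2\sigma^2)},\qquad Z_\sigma=\int L\dd\mu_0,\qquad
 \mu^y_{p,\sigma}=Z_\sigma^{-1}L\,\mu_0 .
\]
A \emph{sampler} knows $\cP$, $y$ and $\sigma$. It adaptively chooses pairs $(q,j)$ with $q\in\X^+$, and each time receives a fresh coin of bias $p_j(q)$. For every $p\in\cP$ it must stop almost surely and return a point of $\X$. Its work $W$ is the number of coins. It is \emph{exact} if its output has law $\mu^y_{p,\sigma}$ for every $p\in\cP$.

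\subsection{Regular data}

Let $\phi_s$ be the density of $\cN(0,s^2I)$ in the dimension of its argument, with $\phi_s=1$ in dimension zero. The rank of $Dp(q)$ is the dimension of the span of the vectors $\partial_kp(q)$. For $|\delta|\le\varepsilon_0$, define
\[
 \mu^\delta=\bigotimes_k\tfrac12\Leb|_{[-1-2^{-k}\delta,\,1+2^{-k}\delta]},\qquad
 \nu^\delta=p_\#\mu^\delta,\qquad
 f(s,\delta)=\int\phi_s(p-y)\dd\mu^\delta .
\]
The measures $\mu^\delta$ are finite and increase with $\delta$. We have $\mu^0=\mu_0$, so $\nu^0$ is the prior predictive law and $Z_\sigma=(2\pi\sigma^2)^{J/2}f(\sigma,0)$. Let $B_s$ be the ball of radius $s$ about $y$.

\begin{assumption}[Regular datum]\label{ass:regular}
The datum $y$ lies in $(0,1)^J$, and:
\begin{enumerate}[label=(R\arabic*),nosep]
\item $Dp$ has rank $J$ on the exact-fit set $\{q\in\X:p(q)=y\}$;
\item for some $f_y\in(0,\infty)$, $s^{-J}\,|\nu^0-f_y\Leb|(B_s)\to0$ as $s\downarrow0$;
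\item $\lim_{\delta\downarrow0}\limsup_{s\downarrow0}s^{-J}(\nu^\delta-\nu^{-\delta})(B_s)=0$.
\end{enumerate}
\end{assumption}

Condition (R2) gives the small-ball law of \citet[Assumption~3.10]{DengYang2026} with $d_{\rm pred}=J$. Condition (R3) says that the posterior does not accumulate on the faces of the box. The next lemma, proved in Appendix~\ref{app:density}, shows that both conditions are generic.

\begin{lemma}\label{lem:density}
Conditions \textup{(R2)} and \textup{(R3)} hold for almost every $y$ under the absolutely continuous part of $\nu^0$. When they hold:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $f(s,\delta)\to f_y$ as $(s,\delta)\to(0,0)$.
\item Let $\chi:\R^J\to\R^J$ be bounded, continuous, and equal to a constant $t$ near $y$. If $q$ is drawn from the posterior of the map $p+\sigma\chi\circ p$, then $(p(q)-y)/\sigma$ converges in law to $\cN(-t,I)$ as $\sigma\downarrow0$.
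\end{enumerate}
\end{lemma}

For finite $d\ge J$ and $p\in C^\infty$, Sard's theorem gives (R1) for almost every $y$ as well. Section~\ref{sec:pde} gives an infinite-dimensional example in which (R1) holds for every $y$.

\section{Gaussian variables and exponential coins}
\label{sec:coins}

Throughout, $C$ denotes an absolute constant whose value may change. Costs are expectations, and the costs of nested or repeated procedures are combined by Wald's identity. We use two known tools. First, a Poisson number of $\beta$-coins with mean $c$ shows no head with probability $e^{-c\beta}$. Second, suppose that $c>0$ and $\epsilon\in(0,1)$ are known and $c\beta\le1-\epsilon$. Then a $c\beta$-coin costs at most
\begin{equation}\label{eq:huber}
 1+9.5\,c/\epsilon
\end{equation}
$\beta$-coins. This is the main theorem of \citet{Huber2016} when $c>1$, and it is trivial otherwise.

\begin{theorem}[Exact Gaussian factory]\label{thm:gauss}
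For every $s>0$, a coin of unknown bias $\beta\in[0,1]$ can be converted into a variable with law exactly $\cN(\beta,s^2)$ at cost at most $C(1+s^{-2})$.
\end{theorem}

\begin{proof}
Put $a=1/(2s^2)$, and define $\psi_{kl}(x)$ by
\begin{equation}\label{eq:generating}
 \exp\bigl\{2a(X_1+X_2)+a(X_1-x)(X_2-1+x)\bigr\}
 =\sum_{k,l\ge0}\psi_{kl}(x)\frac{X_1^kX_2^l}{k!\,l!}.
\end{equation}
The exponent equals $aX_1X_2+a(1+x)X_1+a(2-x)X_2+ax(1-x)$. Hence $\psi_{kl}\ge0$ on $[-1,2]$. Setting $(X_1,X_2)=(\beta,1-\beta)$ gives
\begin{equation}\label{eq:mixture}
 e^{-a(\beta-x)^2}=\sum_{N\ge0}\frac{e^{-2a}}{N!}\sum_{k=0}^N\binom Nk\beta^k(1-\beta)^{N-k}\psi_{k,N-k}(x).
\end{equation}

We next bound the integrals of the coefficients. Let $\zeta=\zeta_1+i\zeta_2$ have density $\pi^{-1}e^{-|\zeta|^2}$, so that $\E e^{b\zeta+b'\bar\zeta}=e^{bb'}$. Applying this to the product term in \eqref{eq:generating} gives
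\[
 \psi_{kl}(x)=\E\Bigl[(2a+\sqrt a\,\zeta)^k(2a+\sqrt a\,\bar\zeta)^l\,
 e^{-\sqrt a\,\zeta_1}\,e^{-2i\sqrt a\,\zeta_2(x-1/2)}\Bigr].
\]
The tent function $2(1-|x-\frac12|)_+$ is at least one on $[0,1]$ and is supported where $\psi_{kl}\ge0$. Its Fourier transform about $\frac12$ is $\Phi(t)=8\sin^2(t/2)/t^2$, which is nonnegative and integrable. Integrating against the tent shows that, for all $k\le N$,
\[
 \frac{e^{-2a}}{N!}\int_0^1\psi_{k,N-k}(x)\dd x\le
 g_N:=\frac{e^{-2a}}{N!}\E\Bigl[|2a+\sqrt a\,\zeta|^Ne^{-\sqrt a\,\zeta_1}\Phi(2\sqrt a\,\zeta_2)\Bigr].
\]
The arithmetic--geometric mean inequality gives $|2a+\sqrt a\,\zeta|\le2a+\sqrt a\,\zeta_1+|\zeta|^2/4$. Therefore
\begin{equation}\label{eq:gN}
 \sum_Ng_N\le\frac1\pi\int e^{-3|\zeta|^2/4}\,\Phi(2\sqrt a\,\zeta_2)\dd\zeta\le\frac C{\sqrt a},
 \qquad
 \sum_NNg_N\le\frac{C(a+\sqrt a)}{\sqrt a}.
\end{equation}
The second bound is the same calculation with an extra factor $|2a+\sqrt a\,\zeta|$.

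A trial chooses a branch with probability proportional to its weight. Branch $N\ge0$ has weight $g_N$. It flips $N$ coins, sees $k$ heads, and returns $x\in[0,1]$ with subprobability density $e^{-2a}\psi_{k,N-k}(x)/(N!\,g_N)$. Two more branches have weight $\frac12\sqrt{\pi/a}$ each. The first draws $x>1$ with density proportional to $e^{-a(x-1)^2}$ and accepts it with probability
\[
 \exp\{-2a(x-1)(1-\beta)-a(1-\beta)^2\}.
\]
This takes a Poisson number of single flips and a Poisson number of pairs, at mean cost at most $C(a+\sqrt a)$. The second treats $x<0$ symmetrically.

Let $\Sigma\le C/\sqrt a$ be the total weight. By \eqref{eq:mixture}, a trial returns $x\in\R$ with density $e^{-a(\beta-x)^2}/\Sigma$. It thus succeeds with probability at least $1/C$. By \eqref{eq:gN} it costs at most $C(a+\sqrt a)$. Repeat until success.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $\beta\in[0,1]^N$ be a vector of biases, and let $\xi=R\beta+c\in\R^k$, where $c$ and $R$ are known and $R$ has orthonormal rows. For $S>0$, a draw from $\cN(\xi,S^2I)$ costs at most $CN(1+S^{-2})$. A coin of bias $\frac12e^{-|\xi|^2/(2S^2)}$ costs at most $CN(1+NS^{-2})$.
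\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:gauss} to each coordinate. For the second, put $s^2=S^2/(2N)$, draw $\tilde\xi\sim\cN(\xi,s^2I)$, and accept with probability $\exp\{-|\tilde\xi|^2/(2S^2-2s^2)\}$. The mean of this probability is $(1-\frac1{2N})^{k/2}e^{-|\xi|^2/(2S^2)}$. The prefactor is known and at least $\frac12$, so it can be thinned to $\frac12$.
\end{proof}

We also need the exponential of an affine form that has large coefficients but is known to be small.

\begin{lemma}\label{lem:affine}
Let $t=t_0+\sum_ib_i\beta_i$ be a known affine function of unknown biases, and put $B=\sum_i|b_i|$. Suppose that $|t|\le T$ for a known $T\ge\frac14$. Then a coin of bias $e^{-t-2T}$ costs at most $C(T+B^2)$.
\end{lemma}

\begin{proof}
Assume $B>0$. Choose $i$ with probability $|b_i|/B$, flip that coin, and complement it if $b_i<0$. The resulting bias $\beta$ satisfies $t=t_1+B\beta$ with $t_1$ known. Put $\beta_*=(2T-t_1)/B$. Then $\beta_*-\beta=(2T-t)/B$ lies in $[T/B,3T/B]$.

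By \eqref{eq:huber} with $c=1/\beta_*$ and $\epsilon=T/(2B\beta_*)$, a coin of bias $1-\beta/\beta_*$ costs at most $C(1+B/T)$. Apply \eqref{eq:huber} to this coin with $c=B\beta_*/(4T)\le1+B/T$ and $\epsilon=\frac14$. This gives bias $(2T-t)/(4T)$ at cost at most $C(1+B/T)^2$. A Poisson number of these coins, with mean $4T$, shows only heads with probability $e^{-t-2T}$. The total cost is at most $CT(1+B/T)^2\le C(T+B^2)$.
\end{proof}

\section{Exact Newton transport}
\label{sec:transport}

The sampler repeats independent attempts. An attempt estimates $p$ roughly on a grid, picks a cell, and carries one candidate down a ladder of noise levels. If the candidate is rejected at any point, the attempt fails.

Fix a tuning parameter $0<\kappa\le\varepsilon_0/2$. Positive constants written $C_*$ and $\sigma_*$ depend only on $\kappa$ and the class $\cP$, and never on $p$, $y$ or $\sigma$. We assume $\sigma\le\sigma_*$ and decrease $\sigma_*$ finitely many times. For larger $\sigma$, the sampler is prior rejection with the coin of Corollary~\ref{cor:gauss}.

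\subsection{The pilot and its guard factor}

Put $K=40$ and $\eta=\kappa^4/(640J)$. Choose a finite $m$ with $\min\{d,1/\kappa\}\le m\le d$, and a mesh size $\ell\le\varepsilon_0/2$, such that
\[
 (1+\Omega)\Bigl(2\ell\Omega+\sum_{k>m}\omega_k\Bigr)\le\eta .
\]
Write $q=(u,v)$, where $u$ consists of the first $m$ coordinates. Only $u$ will be moved. The remaining coordinates are drawn from the prior and are not truncated. Let $\bar\mu$ be the product of $2^{-m}\dd u$ on $\R^m$ and the prior law of $v$. It is invariant under translations of $u$ and equals $\mu_0$ on $\X$.

The noise levels and the margins that go with them are
\[
 s_i=K^i\sigma,\qquad \delta_i=4\sqrt J\,(s_i-\sigma)/\kappa,\qquad 0\le i\le n,
\]
where $n$ is the largest integer with $4\sqrt J\,s_n/\kappa\le\ell/(2m)$. Thus $1/C_*\le K^n\sigma\le1$.

Tile $\R^m$ by cubes of side $\ell$, with a uniformly random offset. A \emph{cell} is a cube $V$ that meets $(-1,1)^m$. Define
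\[
 U_i(V)=\bigl\{(u,v):\operatorname{dist}_\infty(u,V\cap[-1,1]^m)\le\delta_i,\ v\in[-1,1]^{d-m}\bigr\}.
\]
These sets are convex and increase with $i$. The sets $U_0(V)$ partition $\X$ up to a null set.

Let $q_V$ be the centre of $V$, completed by $v=0$. The \emph{nodes} of $V$ are $q_V$ and its $m$ translates by $\ell$ in the coordinate directions. The \emph{pilot} estimates each $p_j$ at each node by the mean of $\lceil\sigma^{-1/2}\rceil$ flips. Let $\theta$ be the vector of all differences between true and estimated values, over all cells. Its dimension is at most $C_*$. From now on we condition on the grid and the pilot. Then $\theta$ is a vector of unknown biases minus a known vector.

Let $M^0_V$ and $M_V$ be the $J\times m$ forward-difference matrices formed from the true and the estimated nodal values. By \eqref{eq:class} and the choice of $m$ and $\ell$, every $q\in U_n(V)$ satisfies
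\begin{equation}\label{eq:sure}
 |p(q)-p(q_V)|\le\eta,\qquad \|D_up(q)-M_V^0\|\le\eta,\qquad \|M^0_V-M_V\|\le\frac{2m}{\ell}\,|\theta| .
\end{equation}
These bounds hold for every outcome of the pilot. Moreover, $M_V^0-M_V$ is a known linear function of $\theta$.

Call $V$ \emph{far} if the estimate of $p(q_V)$ is more than $\kappa$ away from $y$, and \emph{near} otherwise. For a near cell, let $r_V$ be the number of singular values of $M_V$ that are at least $\kappa$. Let the rows of $R_V$ be an orthonormal basis of the corresponding left singular space, with $R_V=I$ if $r_V=J$. Let $H_V$ be the pseudoinverse of $R_VM_V$, and set $g_V(q)=R_V(p(q)-y)$. Then
\[
 R_VM_VH_V=I,\qquad \|H_V\|\le1/\kappa .
\]
Finally, put $\Lambda=4Km\sqrt J/(\ell\kappa)$, and fix $\lambda\ge4J\Lambda^2$ with $K^{J+1}e^{-\lambda\kappa^2/8}\le\frac12$. The \emph{guard factor} is
\[
 G=e^{-\lambda|\theta|^2}.
\]
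It is unknown to the sampler, but it is the same for every cell and every candidate.

\subsection{One transport step}

Fix a near cell and drop the subscript $V$.

\begin{proposition}[Exact transport between noise levels]\label{prop:step}
For $0\le i<n$ there is a procedure that takes $x\in U_{i+1}$ and either rejects or returns $q\in U_i$. For every $p\in\cP$ and every pilot outcome, its subprobability kernel maps
\begin{equation}\label{eq:transport}
 \phi_{s_{i+1}}(g)\,\ind_{U_{i+1}}\,\bar\mu
 \qquad\text{to}\qquad
 \frac GK\,\phi_{s_i}(g)\,\ind_{U_i}\,\bar\mu .
\end{equation}
Its cost is at most $CJ^2s_i^{-2}+C_*$, uniformly in $x$.
\end{proposition}

\begin{proof}
Write $s=s_i$, $\alpha=1/J$, $\tau^2=(1+\alpha)s^2$ and $\upsilon^2=K^2s^2-\tau^2$.

\emph{The move.} Draw $Y\in\R^r$ from the density
\begin{equation}\label{eq:Y}
 \frac{\phi_\upsilon(Y)\,\phi_\tau(g(x)-Y)}{\phi_{Ks}(g(x))}.
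\end{equation}
This is the law of $(\upsilon/(Ks))^2$ times an $\cN(g(x),(\tau Ks/\upsilon)^2I)$ variable. By Corollary~\ref{cor:gauss} it costs at most $CJs^{-2}$. Reject if $|Y|>2K\sqrt J\,s$. Otherwise put $w=-HY$ and $q=x+(w,0)$, and reject if $q\notin U_i$. Note that
\begin{equation}\label{eq:w}
 |w|\le2K\sqrt J\,s/\kappa\le\delta_{i+1}-\delta_i .
\end{equation}

\emph{The likelihood ratio.} Define
\[
 z=\frac{g(x)-Y}s,\qquad \rho=\frac{R\{p(q)-p(x)-Mw\}}s .
\]
Since $RMw=-Y$, we have $g(q)=s(z+\rho)$. Draw $\tilde z\sim\cN(z,I)$, again at cost at most $CJs^{-2}$, and set
\[
 F=\exp\Bigl\{-\tfrac\alpha2|\tilde z|^2-(1+\alpha)\,\tilde z\cdot\rho-\bigl(1+\tfrac\alpha2\bigr)|\rho|^2\Bigr\}.
\]
Completing the square in $\tilde z$ gives
\begin{equation}\label{eq:EF}
 \E[F\mid x,Y]
 =(1+\alpha)^{-r/2}\exp\Bigl\{-\frac{\alpha|z|^2}{2(1+\alpha)}-z\cdot\rho-\frac{|\rho|^2}2\Bigr\}
 =(1+\alpha)^{-r}\frac{\phi_s(g(q))}{\phi_\tau(g(x)-Y)} .
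\end{equation}

\emph{A coin of bias $GF/(4e)$.} Split $\rho=\rho_0+\rho_1$, where
\[
 \rho_0=s^{-1}R\{p(q)-p(x)-M^0w\},\qquad \rho_1=s^{-1}R(M^0-M)w .
\]
The segment from $x$ to $q$ lies in $U_n$. Hence \eqref{eq:sure} and \eqref{eq:w} give $|\rho_0|\le1/(8\sqrt J)$ and $|\rho_1|\le\Lambda|\theta|$. Put
\[
 a=|\tilde z|/\sqrt J,\qquad T=(1+a)/4,\qquad t=(1+\alpha)\,\tilde z\cdot\rho_0 .
\]
Then $|t|\le T$. Also $(1+\alpha)\tilde z\cdot\rho_1=b\cdot\theta$ for a known vector $b$ with $|b|\le2\Lambda\sqrt J\,a$. Completing the square in $\theta$ yields
\begin{equation}\label{eq:factor}
 \frac{GF}{4e}=\frac Ae\cdot e^{-t-2T}\cdot\tfrac12e^{-\lambda|\theta+b/(2\lambda)|^2}\cdot\tfrac12e^{-(1+\alpha/2)|\rho|^2}.
\end{equation}
Here $A$ is known, and the condition $\lambda\ge4J\Lambda^2$ gives
\[
 A=\exp\Bigl\{-\frac{a^2}2+\frac{|b|^2}{4\lambda}+2T\Bigr\}
 \le\exp\Bigl\{-\frac{a^2}4+\frac a2+\frac12\Bigr\}\le e .
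\]

Flip the four factors in \eqref{eq:factor} in order, with fresh coins, and reject at the first failure. The first factor uses no forward coin. By Corollary~\ref{cor:gauss}, the last two cost at most $C_*$ and $CJ^2s^{-2}$. For the second, $t$ is a known linear form in the biases at $q$, at $x$ and at the nodes. Since $\|R^\top\tilde z\|_1\le Ja$, the absolute values of its coefficients sum to
\[
 B\le2s^{-1}Ja\,(2+2\|w\|_1/\ell)\le Ja\,(4/s+C_*).
\]
Lemma~\ref{lem:affine} is called with probability $A/e$, and $A(1+a)^2\le C$. This factor therefore costs at most $CJ^2s^{-2}+C_*$ as well.

\emph{The output measure.} Multiply the input density by \eqref{eq:Y} and by the acceptance probability, using \eqref{eq:EF}. With respect to $\bar\mu(\mathrm dx)\dd Y$, accepted pairs have density
\[
 \frac{G}{4e(1+\alpha)^r}\,\phi_\upsilon(Y)\,\ind_{\{|Y|\le2K\sqrt Js\}}\,
 \phi_s(g(q))\,\ind_{U_i}(q)\,\ind_{U_{i+1}}(x).
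\]
By \eqref{eq:w}, the last indicator is redundant. For fixed $Y$, the map $x\mapsto q$ is a translation and preserves $\bar\mu$. Change variables and integrate out $Y$. By Markov's inequality, the truncated integral of $\phi_\upsilon$ is at least $\frac34$. The output is therefore $cG\phi_s(g)\ind_{U_i}\bar\mu$, where $c$ is known and $c\ge3/(16e^2)>1/40$. A final thinning replaces $c$ by $1/K$.
\end{proof}

Each step loses a factor $K$ in mass, while the preceding step is cheaper by a factor $K^2$. The work is therefore dominated by the last few steps.

\subsection{Assembly of the sampler}

We give each cell a routine whose output measure is
\begin{equation}\label{eq:cell}
 \gamma_V^{-1}\,G^n\,L\,\ind_{U_0(V)}\,\mu_0,\qquad\text{with $\gamma_V$ known.}
\end{equation}

\emph{Near cells.} Draw $x$ from $\bar\mu$ conditioned on $U_n$, and accept it with probability $\frac12e^{-|g(x)|^2/(2s_n^2)}$. Apply Proposition~\ref{prop:step} for $i=n-1,\ldots,0$. The candidates that reach level $i$ then have measure
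\begin{equation}\label{eq:level}
 \frac{(2\pi s_n^2)^{r_V/2}}{2\bar\mu(U_n)}\Bigl(\frac GK\Bigr)^{n-i}\phi_{s_i}(g)\,\ind_{U_i}\,\bar\mu .
\end{equation}
Accept the final point $q$ with probability $\frac12e^{-|R^\perp(p(q)-y)|^2/(2\sigma^2)}$, where $R^\perp$ completes $R$ to an orthogonal matrix. This gives \eqref{eq:cell} with
\[
 \gamma_V=4\bar\mu(U_n)K^{n(1-r_V)} .
\]
By Corollary~\ref{cor:gauss}, the initial and final coins cost at most $C_*$ and $CJ^2\sigma^{-2}$.

\emph{Far cells.} Draw $q$ from $\mu_0$ conditioned on $U_0$. By \eqref{eq:sure}, $|\theta|+|p(q)-y|\ge\kappa-\eta$, so $|\theta|^2+|p(q)-y|^2\ge\kappa^2/8$. The choice of $\lambda$ then gives
\[
 K^{J+1}G\,e^{-\lambda|p(q)-y|^2}\le\tfrac12 .
\]
Corollary~\ref{cor:gauss} and \eqref{eq:huber} produce a coin with this bias at cost at most $C_*$. Require $n$ heads from it. Then require a head from a coin of bias $\frac12\exp\{-(\frac1{2\sigma^2}-n\lambda)|p(q)-y|^2\}$, noting that $n\lambda<1/(2\sigma^2)$ for $\sigma\le\sigma_*$. This gives \eqref{eq:cell} with
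\[
 \gamma_V=2\mu_0(U_0)K^{-n(J+1)},
\]
at cost at most $C_*\sigma^{-2}$.

Let $\hat r$ be the least value of $r_V$ over near cells, with $\hat r=J$ if there are none. Put
\[
 \Gamma=4^{m+1}K^{n(1-\hat r)} .
\]
The sets $U_n(V)$ have $u\in[-2,2]^m$, and almost every point lies in at most $2^m$ of them. Hence $\sum_V\gamma_V\le\Gamma$, and Algorithm~\ref{alg:main} is well defined.

\begin{algorithm}[ht]
\caption{Exact Newton transport from forward coins}\label{alg:main}
\begin{algorithmic}[1]
\Loop
 \State Draw a new grid offset and run a new pilot.
 \State Classify the cells, and compute the weights $\gamma_V$ and $\Gamma$.
 \State Select cell $V$ with probability $\gamma_V/\Gamma$, and no cell with the remaining probability.
 \State If a cell was selected, run its routine. If the routine accepts $q$, \Return $q$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Exactness and small-noise work}

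\begin{theorem}[Exact sampling at the Monte Carlo rate]\label{thm:main}
Let $p\in\cP$ and $y\in[0,1]^J$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\kappa$ and $\sigma$, the sampler has finite expected work and output law $\mu^y_{p,\sigma}$.
\item Suppose that $Dp$ has rank at least $r$ on the exact-fit set. For every sufficiently small fixed $\kappa$,
\[
 \E W\le C_*\,\sigma^{r-2}/Z_\sigma\qquad(\sigma\le\sigma_*).
\]
\item There is a choice $\kappa=\kappa(\sigma)$, depending only on $\cP$, such that whenever Assumption~\ref{ass:regular} holds,
\[
 \limsup_{\sigma\downarrow0}\sigma^2\,\E W\le CJ^2 ,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given the grid and the pilot, \eqref{eq:cell} shows that an attempt has output measure $\Gamma^{-1}G^nL\mu_0$. Averaging gives a positive multiple of $L\mu_0$. An attempt costs at most $C_*\sigma^{-2}$ for every pilot outcome, and the attempts are independent and identically distributed. This proves (a). It also shows that $\E W$ is the cost of one attempt divided by its success probability.

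(b) By continuity and compactness, there are $m_0$ and $\kappa_0>0$ with the following property. If $q\in\X$ and $|p(q)-y|\le2\kappa_0$, then the matrix formed by the first $m_0$ columns of $Dp(q)$ has at least $r$ singular values that are at least $2\kappa_0$. Take $\kappa\le\min\{\kappa_0,1/m_0\}$, so that $m\ge m_0$.

Let $\mathcal E$ be the event $|\theta|\le\sigma^{1/8}$. By Hoeffding's inequality, its complement has probability at most $C_*\exp(-\sigma^{-1/4}/C_*)$. On $\mathcal E$, for $\sigma\le\sigma_*$,
\begin{equation}\label{eq:good}
 G^n\ge\tfrac12,\qquad |\theta|\le\eta,\qquad \|D_up-M_V\|\le2\eta\le\kappa/2\quad\text{on }U_n(V).
\end{equation}
In a near cell we then have $|p-y|\le2\kappa$ on $U_0$, and so $r_V\ge r$. It follows that $\Gamma\le C_*\sigma^{r-1}$ on $\mathcal E$.

We claim that on $\mathcal E$,
\begin{equation}\label{eq:I}
 I_i:=\sum_{V\text{ near}}\int_{U_i(V)}\phi_{s_i}(g_V)\dd\bar\mu\le C_* .
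\end{equation}
In a near cell write $u=u_0+Ht$, with $u_0\in\ker(RM)$ and $t\in\R^{r_V}$. For fixed $(u_0,v)$, the map $t\mapsto g$ is defined on a convex set. By \eqref{eq:good}, its derivative is within $\frac12$ of the identity. It is therefore injective, with Jacobian determinant at least $2^{-J}$, and $\int\phi_{s_i}(g)\dd t\le2^J$. The variable $u_0$ ranges over a bounded set, $\|H\|\le1/\kappa$, and there are at most $C_*$ cells. This proves \eqref{eq:I}.

We now add up the conditional cost of an attempt on $\mathcal E$, multiplied by $\Gamma$. The pilot and the initial coin contribute at most $C_*\sigma^{-1/2}\Gamma\le C_*\sigma^{r-3/2}$. Far cells contribute at most $C_*\sigma^{J+1}\sigma^{-2}$. By \eqref{eq:level}, $\Gamma$ times the probability of reaching level $i$ in a near cell is at most $2(2\pi\sigma^2)^{r/2}K^iI_i$. The next operation from that level costs at most $CJ^2K^{-2i}\sigma^{-2}+C_*$. Since $\sum_{i\le n}K^i\le2/\sigma$, the conditional cost is at most $\Xi/\Gamma$, where
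\[
 \Xi=C_*\sigma^{r-3/2}+CJ^2\sigma^{-2}(2\pi\sigma^2)^{r/2}\sum_{i=0}^nK^{-i}I_i .
\]
The complement of $\mathcal E$ adds at most one to the mean cost. Because $\E[\ind_{\mathcal E}/\Gamma]\ge\sigma^{1-r}/C_*$, this is absorbed by the first term of $\Xi$. The success probability is at least $\frac12Z_\sigma\E[\ind_{\mathcal E}/\Gamma]$. Hence
\begin{equation}\label{eq:ratio}
 \E W\le\frac2{Z_\sigma}\,\frac{\E[\ind_{\mathcal E}\,\Xi/\Gamma]}{\E[\ind_{\mathcal E}/\Gamma]} .
\end{equation}
By \eqref{eq:I}, $\Xi\le C_*\sigma^{r-2}$ on $\mathcal E$, which proves (b).

(c) Now $r=J$. On $\mathcal E$, the number $\Gamma$ is deterministic, and $g_V=p-y$ in every near cell. Average over the grid offset. A fixed point lies in at most $(1+2\delta_i/\ell)^m\le e$ of the sets $U_i(V)$ on average. If $s_i\le\sqrt\sigma$, then $s_i\le\kappa$ and $2^m\delta_i\le\kappa$ for $\sigma\le\sigma_*$. In that case $\bar\mu\le\mu^\kappa$ on all the sets $U_i(V)$, and so
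\[
 \E[\ind_{\mathcal E}I_i]\le e\sup_{s\le\kappa}f(s,\kappa).
\]
The other levels have $K^{-i}<\sqrt\sigma$, and by \eqref{eq:I} they add at most $C_*\sqrt\sigma$ to the sum in $\Xi$. Inserting $Z_\sigma=(2\pi\sigma^2)^{J/2}f(\sigma,0)$ in \eqref{eq:ratio} gives
\begin{equation}\label{eq:final}
 \sigma^2\,\E W\le\frac{CJ^2\sup_{s\le\kappa}f(s,\kappa)+C_*\sqrt\sigma}{f(\sigma,0)} .
\end{equation}
Decrease $\sigma_*=\sigma_*(\kappa)$ so that the term $C_*\sqrt\sigma$ is at most $\kappa$. This threshold does not depend on $p$ or $y$. Choose $\kappa(\sigma)\to0$ so slowly that $\sigma\le\sigma_*(\kappa(\sigma))$ for all small $\sigma$. Then \eqref{eq:final} eventually applies, and Lemma~\ref{lem:density}(a) completes the proof.
\end{proof}

Part (b) covers problems outside Assumption~\ref{ass:regular}. If $Z_\sigma$ has order $\sigma^{d_{\rm pred}}$, it gives work $O(\sigma^{-2-(d_{\rm pred}-r)})$, so each nondegenerate direction removes one power of $\sigma^{-1}$. Consider in particular an overdetermined problem, where $d<J$ and $Dp$ has rank $d$ on a nonempty exact-fit set. The Lipschitz bound gives $Z_\sigma\ge c\sigma^d$ for some $c>0$, and the work is again $O(\sigma^{-2})$.

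\section{Lower bounds and the price of exactness}
\label{sec:price}

The factor $J^2$ in Theorem~\ref{thm:main} comes from the acceptance test, since the move itself costs only $CJs^{-2}$. This section shows that no exact sampler can avoid that factor, and that an approximate sampler can.

Let $Q_p$ be the output law of a sampler under $p$, and let $W_j$ count its calls to component $j$. Write $\kl$ for the relative entropy of two Bernoulli laws. For $p,p'\in\cP$,
\begin{equation}\label{eq:KL}
 \KL(Q_p\,\|\,Q_{p'})\le\sum_{j=1}^J\E_pW_j\,\sup_{q\in\X^+}\kl\bigl(p_j(q),p_j'(q)\bigr).
\end{equation}
This is the usual change-of-measure inequality; compare \citet[Lemma~1]{KaufmannEtAl2016}. To prove it, stop the sampler after $N$ calls, apply the chain rule and data processing, and let $N\to\infty$ using lower semicontinuity. We also use the expansion $\kl(\beta,\beta+t)=t^2/\{2\beta(1-\beta)\}+O(|t|^3)$, which is uniform for $\beta$ in compact subsets of $(0,1)$.

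\subsection{Exact samplers}

\begin{theorem}[Lower bound for exact sampling]\label{thm:lower}
Let $p\in\cP$ be interior. For every $y$ and $\sigma$, every exact sampler satisfies
\begin{equation}\label{eq:lower}
 \E_pW\ge\sigma^{-4}\int S^2\dd\mu^y_{p,\sigma},
 \qquad S=\sum_{j=1}^J\sqrt{p_j(1-p_j)}\;|p_j-y_j| .
\end{equation}
If Assumption~\ref{ass:regular} also holds and $v_j=y_j(1-y_j)$, then
\[
 \liminf_{\sigma\downarrow0}\sigma^2\,\E_pW\ge D_y+\frac2\pi\sum_{i\ne j}\sqrt{v_iv_j}
 \ge\frac2\pi\Bigl(\sum_{j=1}^J\sqrt{v_j}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Write $\mu=\mu^y_{p,\sigma}$. Let $h:\X^+\to\R^J$ be a polynomial in finitely many coordinates such that
\begin{equation}\label{eq:hconstraint}
 h_j^2\le p_j(1-p_j),\qquad j=1,\ldots,J.
\end{equation}
Since $p$ is interior, $p+th\in\cP$ for small $t$. The log-likelihood changes by the bounded function $\Delta_t=-t\sigma^{-2}(p-y)\cdot h+O(t^2)$. Hence
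\[
 \KL(\mu\,\|\,\mu^y_{p+th,\sigma})=\log\E_\mu e^{\Delta_t}-\E_\mu\Delta_t
 =\frac{t^2}{2\sigma^4}\Var_\mu\bigl((p-y)\cdot h\bigr)+O(|t|^3).
\]
By exactness and \eqref{eq:KL}, this is at most $\{t^2/2+O(|t|^3)\}\E_pW$. Letting $t\to0$ gives
\begin{equation}\label{eq:CR}
 \E_pW\ge\sigma^{-4}\Var_\mu\bigl((p-y)\cdot h\bigr).
\end{equation}

No derivative of $h$ appears in \eqref{eq:CR}. The functions $p_j(1-p_j)$ are continuous and bounded away from zero, so the Stone--Weierstrass theorem extends \eqref{eq:CR} to all continuous $h$ satisfying \eqref{eq:hconstraint}. Approximation in $L^2(\mu)$, followed by clipping, extends it to all such measurable $h$.

The first marginal of $\mu$ has no atoms. We can therefore choose $c$ so that $\varsigma=\sgn(q_1-c)$ satisfies $\int\varsigma S\dd\mu=0$. Take $h_j=\varsigma\sgn(p_j-y_j)\sqrt{p_j(1-p_j)}$. Then $(p-y)\cdot h=\varsigma S$, and \eqref{eq:lower} follows.

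By Lemma~\ref{lem:density}(b) with $\chi=0$, the variable $S/\sigma$ converges in law to $\sum_j\sqrt{v_j}|N_j|$, where the $N_j$ are independent standard normals. Fatou's lemma and $\E|N_j|=\sqrt{2/\pi}$ give the second claim.
\end{proof}

The bound holds at every interior map, even for a sampler tuned to that map. The extremal perturbation follows the signs of the residuals, so it oscillates on the scale $\sigma$. The smoothness bounds force such a perturbation to be very small. An approximate sampler may ignore it, but an exact sampler must respond to it.

\subsection{Samplers with vanishing error}

A sampler that ignores its coins can be correct at one map. As in local asymptotic statistics, we exclude this by asking for accuracy on shrinking neighbourhoods. A family of samplers indexed by $\sigma$ is \emph{locally consistent} at $p$ if, for every $B<\infty$,
\[
 \sup\bigl\{\|Q_{p'}-\mu^y_{p',\sigma}\|_{\rm TV}:\ p'\in\cP,\ \textstyle\sup|p'-p|\le B\sigma\bigr\}\longrightarrow0
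 \qquad(\sigma\downarrow0).
\]

\begin{theorem}[Sharp constant for approximate sampling]\label{thm:approx}
Let $p\in\cP$ be interior, and let Assumption~\ref{ass:regular} hold. Every family that is locally consistent at $p$ satisfies
\[
 \liminf_{\sigma\downarrow0}\sigma^2\,\E_pW\ge D_y .
\]
There is one family, not depending on $p$, that is locally consistent and satisfies $\sigma^2\E_pW\to D_y$ at every such $p$.
\end{theorem}

\begin{proof}
Fix $j$, and let $e_j$ be the $j$th unit vector. Let $\chi:\R\to[0,1]$ be smooth, equal to one near $y_j$, and supported in a compact interval $\mathcal I\subset(0,1)$. The map $p'=p+\sigma\chi(p_j)e_j$ lies in $\cP$ for small $\sigma$. By local consistency and Lemma~\ref{lem:density}(b), the statistic $(p(q)-y)/\sigma$ converges in law to $\cN(0,I)$ under $Q_p$, and to $\cN(-e_j,I)$ under $Q_{p'}$. Data processing, lower semicontinuity and \eqref{eq:KL} give
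\[
 \frac12\le\liminf_{\sigma\downarrow0}\frac{\sigma^2\,\E_pW_j}{2\min_{\beta\in\mathcal I}\beta(1-\beta)} .
\]
Shrink $\mathcal I$ to $y_j$ and sum over $j$ to obtain the lower bound.

For the upper bound, let $\kappa=\kappa(\sigma)\to0$ slowly and put $s=\sigma/\kappa$. Draw $x$ exactly at noise level $s$, using Theorem~\ref{thm:main}(c). Run an independent grid and pilot as in Section~\ref{sec:transport}, and let $V$ be the cell of $x$. So far the cost is $o(\sigma^{-2})$.

Now flip component $j$ at $x$ exactly $n_j=\lceil y_j(1-y_j)\sigma^{-2}\rceil$ times. Add an independent uniform variable on $(-\frac12,\frac12)$ to the number of heads, divide by $n_j$, and subtract $y_j$. Call the result $Y_j$. Return $q=x-(H_VY,0)$ if $V$ is near, $r_V=J$ and $q\in U_0(V)$. Otherwise return $x$. The total cost is $(D_y+o(1))\sigma^{-2}$. Appendix~\ref{app:approx} proves local consistency.
\end{proof}

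In this last sampler, the Monte Carlo error of one forward estimate takes the place of the observation noise. To compare the results, let $y\in[\epsilon,1-\epsilon]^J$ under the hypotheses of Theorem~\ref{thm:approx}. The best asymptotic value of $\sigma^2\E W$ for exact sampling lies between $\frac2\pi\epsilon(1-\epsilon)J^2$ and $CJ^2$. For locally consistent sampling it lies between $\epsilon(1-\epsilon)J$ and $J/4$. The ratio has order $J$, with constants that depend only on $\epsilon$.

\section{A PDE realization with a function-valued coefficient}
\label{sec:pde}

We now verify the hypotheses for the reaction-coefficient problem of \citet[Section~4]{DengYang2026}, when the coefficient is expanded in a complete basis. For $\lambda_0,c_{\max}>0$, consider
\[
 \bigl(\lambda_0+c_q-\tfrac12\Delta\bigr)u_q=\lambda_0\quad\text{on }\Torus,
 \qquad
 c_q=c_{\max}\Bigl(b+\sum_{k\ge1}a_kq_k\varphi_k\Bigr).
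\]
Here $a_k\ne0$ and $\sum_k|a_k|<\min\{b,1-b\}$. The functions $\varphi_k$ are continuous, with $|\varphi_k|\le1$. We assume that their closed span in $C(\Torus)$ contains every continuous function of mean zero, as it does for the nonconstant sines and cosines. The observables are $p_j(q)=u_q(x_j)$ at distinct sensors $x_1,\ldots,x_J$.

Choose $\varepsilon_0\le1$ with $(1+\varepsilon_0)\sum_k|a_k|<\min\{b,1-b\}$. Apply Theorems~4.1 and~4.2 and Proposition~4.3 of \citet{DengYang2026} with the weights $(1+\varepsilon_0)a_k$. They give an exact $p_j(q)$-coin at every $q\in\X^+$. The mean number of series coefficients that one coin inspects is at most
\begin{equation}\label{eq:inspect}
 \frac{c_{\max}}{\lambda_0}\sum_{r\ge0}\min\Bigl\{1,\,4\sum_{k>r}|a_k|\Bigr\}.
\end{equation}

\begin{theorem}[Exact continuum sampling]\label{thm:pde}
The map $p$ is interior in the class with weights $\omega_k=2\sqrt J\,c_{\max}|a_k|/\lambda_0$. Assumption~\ref{ass:regular} holds for $\nu^0$-almost every $y$. For these data, the sampler of Theorem~\ref{thm:main}(c) returns an exact draw from the continuum posterior with
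\[
 \limsup_{\sigma\downarrow0}\sigma^2\,\E W\le CJ^2 .
\]
If $\sum_kk|a_k|<\infty$, its forward coins make $O(\sigma^{-2})$ coefficient inspections in expectation.
\end{theorem}

\begin{proof}
The Feynman--Kac formula reads $u_q(x)=\E_x\exp\{-\int_0^Tc_q(\mathsf B_t)\dd t\}$, where $\mathsf B$ is Brownian motion and $T$ is an independent exponential time of rate $\lambda_0$. On $\X^+$, the coefficient lies between a positive constant and $c_{\max}$. Hence $u_q$ takes values in a fixed compact subset of $(0,1)$. Differentiating under the expectation gives continuous derivatives with
\[
 |\partial_kp_j|\le c_{\max}|a_k|/\lambda_0,\qquad
 |\partial_k\partial_lp_j|\le2c_{\max}^2|a_ka_l|/\lambda_0^2 .
\]
Thus \eqref{eq:class} holds with a factor $\frac12$, and $p$ is interior.

Let $\mathcal G_q$ and $\mathcal G$ be the Green functions of $\lambda_0+c_q-\frac12\Delta$ and $\lambda_0-\frac12\Delta$. The resolvent identity gives
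\[
 \partial_kp_j(q)=-c_{\max}a_k\int_{\Torus}\mathcal G_q(x_j,x)\,u_q(x)\,\varphi_k(x)\dd x .
\]
It also gives $|\mathcal G_q-\mathcal G|\le c_{\max}\,\mathcal G*\mathcal G$, which is bounded because $\mathcal G$ has only a logarithmic singularity. So $\mathcal G_q(x_j,\cdot)$ tends to infinity at $x_j$ and is bounded away from that point.

Suppose that $\sum_j\beta_j\partial_kp_j(q)=0$ for all $k$. The integrable function $u_q\sum_j\beta_j\mathcal G_q(x_j,\cdot)$ then annihilates every continuous function of mean zero, so it is constant almost everywhere. Its behaviour near $x_j$ forces $\beta_j=0$. Hence $Dp$ has rank $J$ everywhere, which gives (R1).

Cover $\X$ by finitely many relatively open boxes, on each of which $p$ is a diffeomorphism in some fixed set of $J$ coordinates. Fubini's theorem then shows that $\nu^0$ is absolutely continuous. Lemma~\ref{lem:density} gives (R2) and (R3) almost everywhere, and Theorem~\ref{thm:main} gives the work bound. The sampler never alters the coordinates beyond the first $m$, so they can be revealed on demand. The last claim follows from \eqref{eq:inspect}, which is uniform in $q$.
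\end{proof}

With eight sensors, for example, the cost of an exact draw falls from order $\sigma^{-10}$ to order $\sigma^{-2}$. The grid and the index $m$ affect only the proposals. The target still involves no spatial mesh and no truncation of the coefficient.

\section{Conclusion}
\label{sec:conclusion}

For smooth forward maps and regular data, the predictive dimension does not enter the noise exponent of exact posterior sampling. Asymptotically, $CJ^2\sigma^{-2}$ forward coins suffice for one draw. At interior maps and data bounded away from $0$ and $1$, this order is necessary for exact samplers, whereas locally consistent samplers need only $D_y\sigma^{-2}$.

Three questions remain. We have not identified the sharp constant for exact sampling. We have not determined the optimal exponent when the rank drops on part of the exact-fit set. Finally, the global pilot is asymptotically negligible but may be very large at moderate noise, and replacing it by a cheaper search for structured models is the main step toward a practical method.

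\appendix

\section{Density points of the predictive law}
\label{app:density}

We prove Lemma~\ref{lem:density}. By the Lebesgue differentiation theorem for measures, (R2) holds at almost every point where the absolutely continuous part of $\nu^0$ has positive density. The measures $\nu^{1/k}-\nu^{-1/k}$ are positive and decrease with $k$, and their masses tend to zero. The densities of their absolutely continuous parts therefore decrease to zero almost everywhere. The same theorem and monotonicity in $\delta$ give (R3) almost everywhere.

The kernel $\phi_s(\cdot-y)$ is a mixture of uniform densities on the balls $B_t$, and the mixing law concentrates at $t=0$ as $s\downarrow0$. Every finite positive measure $\tau$ thus satisfies
\[
 \limsup_{s\downarrow0}\int\phi_s(z-y)\,\tau(\mathrm dz)\le\limsup_{s\downarrow0}\frac{\tau(B_s)}{\Leb(B_s)} .
\]
Apply this to $|\nu^0-f_y\ind_{B_1}\Leb|$ and to $\nu^\delta-\nu^{-\delta}$. Since $f$ is monotone in $\delta$, this proves (a).

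In (b), the law of $p(q)$ is proportional to $\phi_\sigma(z+\sigma\chi(z)-y)\,\nu^0(\mathrm dz)$. The kernel is bounded by a constant multiple of $\phi_{2\sigma}(z-y)$. We may therefore replace $\nu^0$ by $f_y\ind_{B_1}\Leb$, with an error $o(1)$ in total variation. Substituting $z=y+\sigma z'$ and using dominated convergence proves (b).

\section{Local consistency of the uncorrected Newton step}
\label{app:approx}

We complete the proof of Theorem~\ref{thm:approx}. Recall that $s=\sigma/\kappa$, and put $\delta=\sigma/\kappa^3$. Let $\kappa(\sigma)\to0$ so slowly that $\sigma\le\sigma_*(\kappa)$, that the event $\mathcal E$ has probability $1-o(1)$, and that $2^m\delta/\ell\to0$. These requirements involve only $\cP$.

Fix $B$ and maps $p'=p'_\sigma\in\cP$ with $\sup|p'-p|\le B\sigma$, and put $g=p'-y$. Constants $C'$ may depend on $J$ and $B$. By \eqref{eq:class}, each partial derivative of $p'$ converges uniformly on $\X$ to that of $p$. The argument following \eqref{eq:good} then shows that, on $\mathcal E$ and for small $\sigma$, every near cell has $r_V=J$. On $\mathcal E$ we also have $|g|\ge\kappa/2$ in far cells.

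\emph{Negligible sets.} For $t\ge\sigma$,
\[
 \phi_{t/2}(p-y)/C'\le\phi_t(g)\le C'\phi_{2t}(p-y).
\]
By Lemma~\ref{lem:density}(a), the integrals $F_t=\int\phi_t(g)\dd\mu_0$ are bounded above and away from zero for $\sigma\le t\le2s$. Comparing $\phi_t$ with $\phi_{2t}$ gives
\begin{equation}\label{eq:tail}
 \int_{\{|g|>t/(2\kappa)\}}\phi_t(g)\dd\mu_0=o(1),\qquad t\in\{\sigma,s\}.
\end{equation}
On $\mathcal E$, these regions eventually contain all far cells.

Let $\mathcal L$ be the set of points of $\X$ for which one of the first $m$ coordinates is within $\delta$ of a grid value or of $\pm1$. Averaging over the offset gives
\begin{equation}\label{eq:layer}
 \E\int_{\mathcal L}\phi_t(g)\dd\mu_0
 \le\frac{2m\delta}{\ell}F_t+C'\bigl\{f(2t,0)-f(2t,-2^m\delta)\bigr\}=o(1),
 \qquad t\in\{\sigma,s\}.
\end{equation}
With probability $1-o(1)$, the event $\mathcal E$ occurs and both integrals over $\mathcal L$ are $o(1)$. Fix such a grid and pilot.

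\emph{Gaussian approximation.} By \eqref{eq:tail}, $p'(x)\to y$ in probability. The de Moivre--Laplace local limit theorem is uniform for biases in compact subsets of $(0,1)$. It lets us replace $Y$ by an $\cN(g(x),\sigma^2I)$ variable, with an error $o(1)$ in total variation. Up to the factor $1/F_s$, the pair $(x,Y)$ then has density
\begin{equation}\label{eq:before}
 \phi_s(g(x))\,\phi_\sigma(g(x)-Y)
\end{equation}
with respect to $\mu_0\otimes\Leb$. We compare it with the following density in $(q,Y)$:
\begin{equation}\label{eq:after}
 \phi_s(Y)\,\phi_\sigma(g(q)).
\end{equation}

\emph{Change of variables.} Let $\mathcal A$ be the set of pairs $(x,Y)$ such that $x$ lies in a near cell $V$, $|Y|\le s/\kappa$, and $q=x-(H_VY,0)\in U_0(V)$. On $\mathcal A$, the map $(x,Y)\mapsto(q,Y)$ is injective up to null sets and preserves $\mu_0\otimes\Leb$. Whenever $|Y|\le s/\kappa$, we have $|H_VY|\le\delta$. By \eqref{eq:tail} and \eqref{eq:layer}, the density \eqref{eq:before} therefore gives mass $o(1)$ to the complement of $\mathcal A$. Likewise, \eqref{eq:after} gives mass $o(1)$ to the complement of the image of $\mathcal A$.

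On $\mathcal A$, \eqref{eq:good} gives $|g(q)-(g(x)-Y)|\le2\eta\delta\le\kappa\sigma$. The mean value theorem gives
\[
 |\phi_t(a+b)-\phi_t(a)|\le C'\,\frac{|b|}t\,e^{|b|^2/(4t^2)}\,\phi_{2t}(a).
\]
Use this first to replace $\phi_s(g(x))$ by $\phi_s(Y)$ in \eqref{eq:before}. The $L^1$ error is at most $C'\kappa F_{2s}$. Then change variables, and use it again to replace $\phi_\sigma(g(x)-Y)$ by $\phi_\sigma(g(q))$. This error is at most $C'\kappa F_{2\sigma}$.

Integrating out $Y$ shows that the output law is within $o(1)$ of $F_s^{-1}\phi_\sigma(g)\mu_0$ in total variation. This measure is a multiple of $\mu^y_{p',\sigma}$, and comparing total masses shows that the multiple tends to one. The maps $p'_\sigma$ were arbitrary, so the family is locally consistent.

\end{document}
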